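# Online multi-dose vaccination schemes and cyclotomic polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first dose of vaccine commits its provider to later doses that may not have been delivered yet. We ask how much vaccine must be kept in stock, on average, so that no such commitment is ever broken. Deliveries are independent, identically distributed and bounded. Each patient receives doses at fixed offsets $a_1g,\dots,a_dg$, the unit gap $g$ tends to infinity, and the horizon is polynomial in $g$ and at least $g^2$.

The answer is governed by the zeros of $P(w)=\sum_i w^{a_i}$. If all deliveries are known in advance, the optimal stock is bounded, of order $\log g$, or of order $g^{(m-1)/(2m-1)}$, according to whether the largest multiplicity $m$ of a zero on the unit circle is $0$, $1$ or larger. Suppose that the smallest possible delivery exceeds a fraction $1-1/d$ of the mean. Then an online policy achieves the same order if and only if $P$ is a product of cyclotomic polynomials. For every other scheme, the online optimum has order $\sqrt g$. For two doses we also determine the leading constants in closed form.

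**Keywords:** Vaccination scheduling, Online optimization, Random matching, Cyclotomic polynomials

## 1. Introduction

When vaccine is scarce, every stored dose is protection withheld from someone. Yet a provider who stores too little may be unable to give later doses on time. Reserving all later doses as soon as a patient is admitted is safe, but it ties up a stock proportional to the time between doses. We study how much of this stock is really needed, and how much of it is caused by not knowing the future.

Most earlier work concerns two doses. Mak et al. [9] compared holding back second doses, releasing them and stretching the gap. Shumsky et al. [13] derived set-aside rules from a stochastic dynamic program and evaluated them numerically. Calafiore et al. [4] allowed constraints to fail with a prescribed probability. Segschneider and Koster treated the deterministic problem for two and three doses [10] and the complexity of a two-stage robust version [11,12]. In [11], they proposed studying an online version. To our knowledge, the growth of the optimal stock with the gap has not been determined, even for two doses.

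Our methods are related to a second line of research, on random matchings. Logarithmic costs are typical of planar matching, as in the theorem of Ajtai, Komlós and Tusnády [1] and in Shor's matching theorem (see [14]). Kanoria [6] obtained a logarithmic lower bound for dynamic matching on a line by treating time as a second dimension. He recently gave a near-clairvoyant online policy for that model [7], improving on Coffman et al. [5]. Armegioiu et al. [2] characterized the leading constant of static matching on the two-dimensional torus. They use a martingale indexed by scales, whose Bellman equation is a Monge–Ampère flow. We use both the second dimension and this Bellman equation, in our case with a hard constraint and with causal decisions.

We make three contributions, all for independent, identically distributed, bounded deliveries and long gaps. First, we determine the growth of the clairvoyant stock for every scheme with fixed gaps. Second, we characterize the schemes for which knowledge of the future is worth only a constant factor, assuming either a large enough guaranteed delivery or advance notice of one course of vaccination. These are the schemes whose polynomial is a product of cyclotomic polynomials. Third, under the same assumptions, we find the exact leading constants for two doses.

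Section 2 contains the model and the two main theorems. Section 3 proves the polynomial lower bounds, and Section 4 reduces the upper bounds to a relaxed problem. Simple and multiple zeros of the polynomial are treated in Sections 5 and 6. Section 7 combines the results.

## 2. Problem description and formulation

A *scheme* consists of integers $0=a_1<\dots<a_d$ with $d\ge2$. A patient admitted at time step $t$ receives doses at the steps $t+a_ig$. The polynomial of the scheme is $P(w)=\sum_{i=1}^d w^{a_i}$.

The deliveries $b_1,b_2,\dots$ are independent and identically distributed on a finite set of non-negative integers. They have mean $\mu$, variance $\sigma^2>0$ and smallest possible value $\ell$. A *policy* admits $x_t\in\mathbb Z_+$ patients at step $t\in\{1,\dots,n\}$ and none at other steps. Write $B_t=\sum_{s\le t}b_s$ and $X_t=\sum_{s\le t}x_s$. For any sequence $y$, let $(Ty)_t=y_{t-g}$ and $(\Delta y)_t=y_t-y_{t-1}$. The stock is
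$$I_t=B_t-(P(T)X)_t. \tag{1}$$
A policy is *feasible* if $I_t\ge0$ for all $t$ and **every** possible sequence of deliveries. Its cost is $\frac1n\sum_{t=1}^n\mathbb E I_t$. Storage capacity and vaccination speed are unlimited.

We compare three regimes. The parameters $\nu$ and $\alpha$ are used in the proofs.

| Regime | $x_t$ may depend on | Optimal cost | $\nu$ | $\alpha$ |
|---|---|---|---|---|
| clairvoyant | all deliveries | $S_{\rm cl}$ | $1/2$ | $\mu/d$ |
| announced | $b_1,\dots,b_{t+a_dg}$ | $S_{\rm an}$ | $1$ | $\mu/d$ |
| online | $b_1,\dots,b_t$ | $S_{\rm on}$ | $1$ | $\ell/(d-1)-\mu/d$ |

Clearly $S_{\rm cl}\le S_{\rm an}\le S_{\rm on}$. Throughout, the scheme and the delivery law are fixed, $g\to\infty$, and $g^2\le n\le g^{O(1)}$.

**Remark 1.** We may allow real values $x_t\ge0$. Replacing $X_t$ by $\lfloor X_t\rfloor$ preserves feasibility and adds at most $d$ to the stock.

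**Remark 2.** In [11], the second dose may be given within a window $[\varepsilon_{\min},\varepsilon_{\max}]$. Without storage and speed bounds, a sequence of first doses can be completed within this window if and only if (1) is non-negative for $P=1+w$ and $g=\varepsilon_{\max}$. Then $I_t$ counts the doses that are stored or have been given before they were due.

### 2.1. Main results

Let $m$ be the largest multiplicity of a zero of $P$ on the unit circle, with $m=0$ if there is none.

**Theorem 1.** *For every scheme,*
$$S_{\rm cl}=\begin{cases}O(1)&\text{if } m=0,\\ \Theta(\ln g)&\text{if } m=1,\\ \Theta\big(g^{(m-1)/(2m-1)}\big)&\text{if } m\ge2.\end{cases}$$
*If $P$ is a product of cyclotomic polynomials, then $S_{\rm an}=\Theta(S_{\rm cl})$. Otherwise $S_{\rm an}=\Theta(\sqrt g)$. If $\ell>(1-1/d)\mu$, the same two statements hold for $S_{\rm on}$.*

Similar schemes can therefore behave very differently. The first row below is the usual hepatitis B scheme.

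| Offsets | $P$ | Clairvoyant | Announced, or online with $\ell>(1-1/d)\mu$ |
|---|---|---|---|
| $0,1,6$ | $1+w+w^6$ | $O(1)$ | $\sqrt g$ |
| $0,1,5$ | $(1+w+w^2)(1-w^2+w^3)$ | $\ln g$ | $\sqrt g$ |
| $0,1,\dots,d-1$ | $(1-w^d)/(1-w)$ | $\ln g$ | $\ln g$ |
| $0,1,3,4$ | $(1+w)^2(1-w+w^2)$ | $g^{1/3}$ | $g^{1/3}$ |

**Theorem 2.** *Let $P=1+w$ and $\kappa=\Gamma(1/4)^2/(4\sqrt2\,\pi^2)=0.2354\ldots$. Then*
$$S_{\rm cl}\sim\frac{\kappa\sigma^2}{\mu}\ln g,\qquad S_{\rm an}\sim\frac{2\kappa\sigma^2}{\mu}\ln g,\qquad\text{and, if }2\ell>\mu,\quad S_{\rm on}\sim\frac{2\kappa\sigma^2}{2\ell-\mu}\ln g .$$

**Remark 3.** The threshold for $\ell$ cannot be lowered. The next $r\le g$ deliveries may all equal $\ell$, so every feasible online policy satisfies
$$\sum_{i\ge2}\big(X_{t+r-a_ig}-X_{t-a_ig}\big)\le I_t+\ell r. \tag{2}$$
For $U_t=X_{t+g}-X_t$, this gives $(P(T)-1)U\le I+\ell g$. Apply $P(T)-1$ to the inequality $B_{t+g}-B_t\le(P(T)U)_t+I_{t+g}$, take expectations and average over $t$. We obtain
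$$(2d-1)S_{\rm on}\ge\big((d-1)\mu-d\ell-o(1)\big)g.$$
The policy $X=B/d$ costs $O(g)$. Hence $S_{\rm on}=\Theta(g)$ if $\ell<(1-1/d)\mu$.

### 2.2. Notation

Let $L=\ln g$. The letters $c,C$ denote positive constants independent of $g$. An event is *overwhelming* if it fails with probability smaller than every power of $1/g$. It is *rare* if its probability is smaller than every power of $1/L$.

The *noise* is $\xi_t=b_t-\mu$ for $1\le t\le2n$, and $\xi_t=0$ otherwise. A sum $\sum_sc_s\xi_s$ has *weight* $v$ if $\sum_s|c_s|^2\le v$ always holds and the noise can be ordered so that each $c_s$ is determined by the variables preceding $\xi_s$. By the Azuma–Hoeffding inequality, the probability that some partial sum exceeds $u$ in absolute value is then at most $Ce^{-cu^2/v}$. We use this bound without further mention.

## 3. Polynomial lower bounds

A zero of $P$ describes a pattern of deliveries that admissions absorb poorly. Part (ii) below is a form of the non-minimum-phase obstruction from control theory [3].

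**Lemma 3.** *Let $\rho$ be a zero of $P$.*

*(i) If $|\rho|=1$ and $\rho$ has multiplicity $m\ge2$, then $S_{\rm cl}=\Omega(g^{(m-1)/(2m-1)})$.*

*(ii) If $|\rho|<1$, then $S_{\rm an}=\Omega(\sqrt g)$.*

**Proof.** Take a feasible policy of cost $S$. Choose $t$ uniformly in $\{1,\dots,\lfloor n/2\rfloor\}$ and include this choice in all expectations. Put
$$\Xi_k=B_{t+(k+1)g}-B_{t+kg}-\mu g,\qquad U_k=X_{t+(k+1)g}-X_{t+kg}-\mu g/d .$$
Then $\mathbb E|U_k|=O(g)$, and $\mathbb EI_{t+kg}\le3S$ for $0\le k\le g/2$. For rapidly decaying numbers $c_k$ that vanish for $k<0$, equation (1) gives
$$\sum_{k\ge0} c_k\Xi_k=\sum_kU_k\sum_ic_{k+a_i}+\sum_{k\ge0}(c_{k-1}-c_k)I_{t+kg}. \tag{3}$$
Comparing second and fourth moments shows that the left side has expected absolute value at least $c\,(g\sum|c_k|^2)^{1/2}$.

(i) Let $c_k=\rho^k\zeta(k/K)$, where $\zeta\ne0$ is a fixed smooth function supported in $(0,1)$. Since $\sum_ia_i^r\rho^{a_i}=0$ for $0\le r<m$, Taylor's theorem gives $\sum_ic_{k+a_i}=O(K^{-m})$. Thus
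$$c\sqrt{gK}\le CgK^{1-m}+CKS.$$
Taking $K$ to be a large constant multiple of $g^{1/(2m-1)}$ yields $S\ge c\sqrt{g/K}$.

(ii) Let $c_k=\rho^k$ for $k\ge0$. Only the $U_k$ with $k<0$ remain in (3), and they are determined by the deliveries up to step $t+a_dg$. Given $t$, the sum $Y=\sum_{k\ge a_d}\rho^k\Xi_k$ is centered and independent of these deliveries. For every constant $y$ we have $\mathbb E|Y-y|\ge\frac12\mathbb E|Y|\ge c\sqrt g$. The last sum in (3) has expected absolute value at most $CS+o(1)$, which proves the claim. □

## 4. From plans to policies

For the upper bounds, we first allow the stock to be negative. A *plan* for a polynomial $Q$ is a pair of random sequences $(z,J)$ on $\mathbb Z$, possibly complex, with
$$Q(T)z+\Delta J=\xi. \tag{4}$$
It is *causal* if $z_t$ and $J_t$ depend only on the noise up to step $t$ and vanish for $t\le0$. It is *$a$-bounded* if there is an overwhelming event $\mathcal G$ on which $|z_t|\le a$ and $|J_t|\le Cg^{2/3}$ for all $|t|\le2n$. For a fixed $\delta>0$, we write
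$$\operatorname{Av}Y=\frac1n\sum_{t=1}^n\mathbb E[1_{\mathcal G}Y_t],\qquad \operatorname{osc}_t(J)=\max_{|s-t|\le g}\Big(|J_s-J_t|-\tfrac\delta2|s-t|\Big).$$

**Lemma 4.** *Fix a regime and $0<\delta<\alpha$. Let $(z,J)$ be a real $(\alpha-\delta)$-bounded plan for $P$, causal unless the regime is clairvoyant. Then there is a feasible policy of cost at most*
$$(d-1)\operatorname{Av}|J|+d\operatorname{Av}\operatorname{osc}(J)+O(1).$$
*If the plan is also $\delta/(4d)$-bounded, then $\operatorname{Av}\operatorname{osc}(J)=O(1)$.*

**Proof.** Let $\hat X$ have increments $\mu/d+z_t$. Since $P(1)\ne0$, we can choose its additive constant so that $P(T)\hat X=B-J$ on $[0,2n]$. With $J_s^-=\max(-J_s,0)$, define the reserve
$$R_t=\max_{|s-t|\le g}\Big(J_s^--\tfrac\delta2|s-t|\Big).$$
Then $J_t^-\le R_t\le J_t^-+\operatorname{osc}_t(J)$. On $\mathcal G$, the maximum is attained at distance $O(g^{2/3})$ from $t$, so $|\Delta R|\le\delta/2$. Moreover, $\Delta\hat X\ge\delta$ and $-Cg^{2/3}\le\hat X_0\le Cg$. Thus $\hat X-R$ is increasing, and it is non-negative from step $g$ on. All our policies admit nobody before step $t_0=(a_d+1)g$.

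In the clairvoyant and announced regimes, follow $X_t=\hat X_t-R_t$ for $t_0\le t\le n$. Stop admitting patients for good if a step would require $x_t<0$, or would leave an admitted patient without a dose. This can be tested with the available information, so the policy is feasible. On $\mathcal G$ it never stops early, because the stock at every step $t_0\le t\le n+a_dg$ is at least $J_t+R_t\ge0$.

In the online regime, set for $t_0\le t\le n$
$$X_t=\min\Big\{X_{t-1}+\tfrac{\ell}{d-1},\ \max(X_{t-1},\hat X_t),\ B_t-\sum_{i\ge2}X_{t-a_ig}\Big\}.$$
The third term is non-decreasing in $t$, since no step admits more than $\ell/(d-1)$ patients. Hence $x_t\ge0$ and the policy is feasible. On $\mathcal G$ we have $X\le\hat X$ from step $g$ on, so the second and third terms are at least $\hat X_t-R_t$. If the first term is the minimum, then $\hat X-R-X$ decreases by at least $\delta/2$.

In all regimes, therefore, $X_t\ge\hat X_t-R_t$ on $\mathcal G$ for $Cg\le t\le n$. After enlarging $C$, we get $I_t\le J_t+(P(T)R)_t$ in this range. Summing over $t$ gives the stated bound, since the first $Cg$ steps and the complement of $\mathcal G$ contribute $O(1)$.

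Finally, if $|z|\le\delta/(4d)$, then (4) gives
$$\operatorname{osc}_t(J)\le\max_s\Big(\Big|\sum_{\min(s,t)<r\le\max(s,t)}\xi_r\Big|-\tfrac\delta4|s-t|\Big). \tag{5}$$
By a union bound over $s$, the right side has an exponential tail. □

The next lemma makes a linear filter of the noise uniformly small at constant cost.

**Lemma 5.** *Fix $\varepsilon>0$ and $F(w)=\sum_{k\in\mathbb Z}c_kw^k$ with $\sum|c_k|<\infty$. Then $F(T)\xi=z+\Delta y$, where $|z_t|\le\varepsilon$, $\mathbb E|y_t|=O(1)$, and $\max_t|y_t|\le L^2$ on an overwhelming event. If $F$ is a power series, then $z$ and $y$ are causal.*

**Proof.** Start from $v_t=0$ for $t\le0$. Let $\xi'_t$ be $v_{t-1}+\xi_t$ clipped to $[-\varepsilon',\varepsilon']$, and put $v_t=v_{t-1}+\xi_t-\xi'_t$. By induction,
$$|v_t|\le\max_{s\le t}\big(|\xi_{s+1}+\dots+\xi_t|-\varepsilon'(t-s)\big),$$
which has an exponential tail. Take $z=F(T)\xi'$ and $y=F(T)v$, with $\varepsilon'$ small. □

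In a plan for $Q$, we may thus replace a summand $F(T)\xi$ of the first component by $z$, and add $Q(T)y$ to $J$.

## 5. Simple zeros and the Two-Dose Problem

If the time steps are written in rows of length $g$, a zero on the unit circle turns (1) into a planar flow equation. Every length scale then contributes to the stock. We group the scales as follows. Let $\Lambda$ be the multiple of $8$ closest to $\exp(L^{1/4})$, let $r_j=\Lambda^j$, and let $N$ be maximal with $r_{N+1}\le g$. Then $N\ln\Lambda\sim L$.

### 5.1. The value function

For a smooth positive function $A$, a number $\tau>0$ and a standard normal variable $\mathcal N$, define
$$f(z,y,\tau)=\mathbb E\,|y+\tau A(z)\mathcal N|.$$
Let $\gamma$ be the standard normal density evaluated at $y/(\tau A)$, and put $\lambda=\tau A^2$ and $\beta=yA'/A$. Writing $D^2f$ for the Hessian in $(z,y)$, differentiation gives
$$\partial_\tau f=2\gamma A,\qquad v^{\top}(D^2f)v=2\gamma A\Big(\frac{(v_2-\beta v_1)^2}{\lambda}+\lambda\frac{A''}{A^3}v_1^2\Big). \tag{6}$$
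Wherever $A''=A^3$, we therefore have $\partial_\tau f=\sqrt{\det D^2f}$. Up to the scaling of $\tau$, this is the equation found in [2].

We need the solution of $A''=A^3$ that blows up at $\pm a$. Put
$$c_0=\sqrt2\int_0^1\frac{ds}{\sqrt{1-s^4}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}.$$
Let $u$ solve $u''=-(c_0/a)^4u^3$ with $u(0)=a/c_0$ and $u'(0)=0$. Then $2u'^2=1-(c_0u/a)^4$. Hence $u$ is even, positive and concave on $(-a,a)$, and it vanishes at $\pm a$. The function $A_a=1/u$ satisfies
$$A_a''/A_a^3=2u'^2-uu''=1,\qquad A_a(z)\le c_0/(a-|z|).$$
For $A=A_a$ and any $s>0$,
$$f\big(0,0,\tfrac{s}{2\pi}\big)=\sqrt{\tfrac2\pi}\,\frac{s}{2\pi}\,\frac{c_0}{a}=\frac{\kappa s}{a}. \tag{7}$$

### 5.2. The lower bound

**Theorem 6.** *If $P$ has a zero on the unit circle, then $S_{\rm cl}=\Omega(L)$. For $P=1+w$, the optimal cost in each regime with $\alpha>0$ is at least $(\kappa\nu\sigma^2/\alpha-o(1))L$.*

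**Proof.** Take a feasible policy of cost $S$. We may assume $S=O(L)$.

*Step 1: a planar flow.* Write $P=(1-w/\rho)P_1$ with $|\rho|=1$, and note that $\rho\ne1$. Identify $t=kg+\theta\le n$, where $1\le\theta\le g$, with the point in row $k$ and column $\theta$. Define
$$\tilde z(k,\theta)=\operatorname{Re}\big(\rho^k(P_1(T)(x-\mu/d))_t\big),\quad \tilde J(k,\theta)=\operatorname{Re}(\rho^k)I_t,\quad \tilde\xi(k,\theta)=\operatorname{Re}(\rho^k)\xi_t .$$
By (1),
$$\tilde z(k,\theta)-\tilde z(k-1,\theta)+\tilde J(k,\theta)-\tilde J(k,\theta-1)=\tilde\xi(k,\theta). \tag{8}$$
The variance of $\tilde\xi$ is at most $\sigma^2$. Its average over many consecutive rows tends to $\vartheta\sigma^2$, where $\vartheta=1$ if $\rho=-1$ and $\vartheta=1/2$ otherwise. Let $V=(\tilde z,\tilde J/L)$.

Tile all but an $o(1)$ fraction of the array by squares of side $r_N$, at distance more than $a_d$ from its boundary. Subdivide them successively into squares of side $r_{N-1},\dots,r_1$. We choose the horizontal offset so that the columns immediately preceding or ending a smallest square carry at most a fraction $1/\Lambda$ of $\sum_{t\le n}\mathbb EI_t$. This is possible because these columns lie in one residue class modulo $\Lambda$.

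Let $\bar{\mathbb E}$ include the choice of a uniform point of the tiling, and let $Q_j$ be the square of side $r_j$ containing it. We have $\bar{\mathbb E}|V|=O(1)$ and $|V|\le g^{O(1)}$. We claim that the average $\bar z$ of $\tilde z$ over $Q_1$ satisfies
$$\bar{\mathbb E}(|\bar z|-a)^+=o(1), \tag{9}$$
where $a=\alpha$ if $P=1+w$, and $a$ is a large constant otherwise.

Let $\bar x_k\ge0$ be the average of $x$ over the columns of $Q_1$ in row $k$. By the choice of the offset, the following relations hold up to errors of expected absolute value $o(1)$. Equation (1) gives $\sum_i\bar x_{k-a_i}=\mu$, and so $\bar x_k\le\mu$. This proves (9) for large $a$. For $P=1+w$, the number $\bar z$ is an average of terms $\pm(\bar x_k-\bar x_{k-1})/2$, and
$$\tfrac12|\bar x_k-\bar x_{k-1}|=\max(\bar x_k,\bar x_{k-1})-\mu/2 .$$
The maximum is at most $\mu$. In the online regime it is at most $\ell$, by (2). This proves (9).

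For a square $Q$, let $\mathcal F(Q)$ be generated by the deliveries before the rows of $Q$. In the clairvoyant regime, include also all deliveries after these rows. Let $M(Q)$ be the conditional expectation, given $\mathcal F(Q)$, of the average of $V$ over $Q$. Then $M_j=M(Q_j)$ is a martingale as $j$ decreases.

*Step 2: the contribution of one scale.* Put $h=\nu\vartheta^2\sigma^2\ln\Lambda/(2\pi L)$. Let $Q$ have side $r_{j+1}$. Let $H$ be an $\mathcal F(Q)$-measurable matrix from a fixed compact set of positive definite matrices. Write $\mathbb E'$ for expectation given $\mathcal F(Q)$, averaged over the points of $Q$ and the subsquares $Q'$ of side $r_j$ containing them. We construct $\mathcal F(Q')$-measurable vectors $G=G(Q')$ with $|G|\le\varepsilon:=L^{-1/8}$ and
$$\begin{aligned}\mathbb E'\big[G\cdot(M(Q')-M(Q))\big]&\ge(2-o(1))\,h\sqrt{\det H}-L^{-2}\,\mathbb E'|V|,\\ \mathbb E'\big[G^\top H^{-1}G\big]&\le(2+o(1))\,h\sqrt{\det H}.\end{aligned}\tag{10}$$

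For $p\in\mathbb Z^2$, let $|p|_H$ be the $H$-norm of $(p_1,p_2/L)$. For a function $\psi$ on $\mathbb Z^2$, put
$$\nabla\psi(p)=\big(\psi(p+e_1)-\psi(p),\ L(\psi(p+e_2)-\psi(p))\big).$$
Choose $\psi(p)=\psi_0(\ln|p|_H)$ with $-1\le\psi_0'\le0$ and $|\psi_0''|\le C$. We require $\psi$ to equal a constant $(1-o(1))\ln\Lambda$ for $|p|_H\le L^{20}r_j$, and to vanish for $|p|_H\ge L^{-20}r_{j+1}$. With $\varrho=\max(|p|_H,L^{20}r_j)$, we have $|\nabla\psi(p)|\le C/\varrho$. Moving $p$ by at most $r_j$ in each coordinate changes $\nabla\psi$ by at most $Cr_j/\varrho^2$. Comparison with an integral in polar coordinates gives
$$\sum_{p_1>0}\nabla\psi^\top H^{-1}\nabla\psi\le(1+o(1))\frac{\pi L\ln\Lambda}{\sqrt{\det H}}, \tag{11}$$
and the same bound holds for $p_1<0$.

Let $c_H=\nu\vartheta\sqrt{\det H}/(\pi L)$ and
$$\varphi(p)=-c_H\sum_q\psi(p-q)\tilde\xi(q).$$
The sum runs over those $q$ for which $\psi(\cdot-q)$ is supported in the interior of $Q$. These are all but an $o(1)$ fraction of $Q$. Define $\varphi_{Q'}$ in the same way, but omit the rows of $Q'$ and the next $a_d$ rows. Fix a point $p'$ in each $Q'$.

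By the bounds on $\nabla\psi$, each $\nabla\varphi(p)$ has weight $O(L^{-3/4})$. Each $\nabla(\varphi-\varphi_{Q'})(p)$ has weight $O(L^{-21})$, and so has $\nabla\varphi(p)-\nabla\varphi(p')$ for $p\in Q'$. On an overwhelming event, all these differences are at most $L^{-9}$. A union bound over the $\Lambda^2$ points $p'$ now shows that $\|\nabla\varphi\|_\infty$ and all $\|\nabla\varphi_{Q'}\|_\infty$ are at most $\varepsilon$, except with probability $e^{-c\sqrt L}$.

Write $[\varphi]=\varphi\cdot\min(1,\varepsilon/\|\nabla\varphi\|_\infty)$. This truncation is $2$-Lipschitz for the norm $\|\nabla\cdot\|_\infty$. Set
$$G(Q')=\mathbb E\big[\nabla[\varphi_{Q'}](p')\mid\mathcal F(Q')\big].$$
Omitting the truncation changes $G$ by at most $e^{-c\sqrt L}$ in mean square. Without it, $G$ is a centered linear sum over one half-plane if $\nu=1$, and over two if $\nu=1/2$. Thus (11) gives the second line of (10), and the term $G\cdot M(Q)$ contributes at most $e^{-c\sqrt L}\,\mathbb E'|V|$ to the first.

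For $p\in Q'$, the products $G\cdot V(p)$ and $\nabla[\varphi_{Q'}](p')\cdot V(p)$ have the same expectation given $\mathcal F(Q)$. In the clairvoyant regime they are equal. In the other regimes, $V(p)$ does not depend on the rows after the omitted ones, so the two factors of the second product are independent given $\mathcal F(Q')$. Up to an error $CL^{-9}(1+\mathbb E'|V|)$, we may therefore replace $\mathbb E'[G\cdot M(Q')]$ by
$$\mathbb E'\big[\nabla[\varphi]\cdot V\big]=-\mathbb E'\big[[\varphi]\,\tilde\xi\big],$$
where we summed (8) by parts. The average of $\varphi\tilde\xi$ over $Q$ has bounded second moment, since $c_H\psi\le1$. By the Cauchy–Schwarz inequality, the truncation can again be omitted. What remains is $(1-o(1))c_H\vartheta\sigma^2\psi(0)=(2-o(1))h\sqrt{\det H}$. This proves (10).

*Step 3: summing over the scales.* Fix a small $\delta>0$. Extend $A_{a+2\delta}$ from $[-a-\delta,a+\delta]$ to a smooth, even, convex function $A$ of linear growth. Then $f(\cdot,\cdot,\tau)$ is convex and even. Put $\tau_j=\delta^2+(j-1)h$ and $\mathcal K=\{|z|\le a+\delta,\ |y|\le y_0\}$. For a large constant $y_0$, equation (6) shows that outside $\mathcal K$
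$$\partial_\tau f\le\delta+C_\delta(|z|-a)^+. \tag{12}$$

For $v\in\mathcal K$, $H=D^2f(v,\tau_j)$, small $G$ and *every* $v'$, we have, suppressing $\tau_j$,
$$f(v')\ge f(v)+(Df(v)+G)\cdot(v'-v)-\tfrac12G^\top H^{-1}G-C_\delta|G|^3.$$
Indeed, $f$ lies above its tangent plane at the point $v+H^{-1}G+O(|G|^2)$ where the gradient equals $Df(v)+G$.

Apply this with $v=M_{j+1}$, $v'=M_j$ and the vectors from Step 2. If $M_{j+1}\notin\mathcal K$, use convexity alone. By (10), the expectation of $f$ gains at least $h\sqrt{\det H}-o(h)=h\,\partial_\tau f-o(h)$ on $\mathcal K$. By Jensen's inequality, (9) holds for the first coordinate of every $M_j$. Together with (12) and $|\partial_\tau^2f|\le C_\delta(1+|z|)$, this gives
$$\bar{\mathbb E}f(M_j,\tau_j)\ge\bar{\mathbb E}f(M_{j+1},\tau_{j+1})-(\delta+o(1))h.$$
At the two ends, $f(M_N,\tau_N)\ge f(0,0,\tau_N)$ and
$$\bar{\mathbb E}f(M_1,\tau_1)\le(1+o(1))S/L+\delta^2A(a+\delta)+o(1)\le S/L+O(\delta)+o(1).$$
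Now let $g\to\infty$ and then $\delta\to0$. By (7), $S\ge(\kappa\nu\vartheta^2\sigma^2/a-o(1))L$. □

### 5.3. A matching plan

Without any stock, one additional dose at step $s$ changes the admissions at $s,s+g,s+2g,\dots$ by $+1,-1,+1,\dots$. We spread the $k$-th of these changes over about $|k|L$ steps. The shape of the spreading is chosen according to the effect of more distant deliveries.

**Theorem 7.** *Let the $\xi_t$ be any independent, centered, uniformly bounded real variables of variance at most $\sigma^2$ that vanish outside $[1,2n]$. Fix $a>0$, $\nu\in\{1/2,1\}$ and a small $\delta>0$. For large $g$ there is a real $(a-\delta)$-bounded plan for $1+w$, causal if $\nu=1$, with $|J_t|\le3L^3$ on $\mathcal G$ and*
$$\operatorname{Av}|J|\le\big(\kappa\nu\sigma^2/a+O(\delta)\big)L,\qquad\operatorname{Av}\operatorname{osc}(J)=O(1).$$

**Proof.** Put $\eta=1/\ln L$ and $a'=a-6\delta$. In this proof, $\lesssim$ denotes an inequality up to a factor $\eta^{-C}$. The variable $\tau$ ranges over $[\delta,C]$.

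*Step 1: the shapes.* Extend $1/A_{a'}$ by zero, convolve it with a smooth even probability density obtained by scaling a fixed one to $[-\eta,\eta]$, and add $\eta$. Call the result $u_\eta$ and let $A=1/u_\eta$. Then $A$ is even, $c\le A\le1/\eta$, and its first three derivatives are $\lesssim1$. Moreover, $A(0)\to A_{a'}(0)$ and $A(z)=1/\eta$ for $|z|\ge a'+\eta$. We also have
$$A''/A^3=2u_\eta'^2-u_\eta u_\eta''\le1+C\eta.$$
For $|z|\le a'-\eta$, this follows from smoothness. Elsewhere $2u_\eta'^2\le1$, $u_\eta\le C\eta$ and $u_\eta''\ge-C$, because the corners at $\pm a'$ are convex.

Let $f$ be the corresponding value function. Its second and third derivatives are $\lesssim1$. Let $H$ be the matrix in (6) with $A''/A^3$ replaced by $1+C\eta$. Then $H\succeq0$, $H\succeq D^2f$ and $\|H\|\lesssim1$.

Cutting off the Cauchy density smoothly gives an even probability density $p$, supported in $[-2/\eta,2/\eta]$, with $p(u)\le(1+C\eta)/(\pi(1+u^2))$. For $v=(z,y)$, define
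$$p_{v,\tau}(u)=\frac1\lambda\,p\Big(\frac{u-\bar\beta}{\lambda}\Big),\qquad\Sigma(v,\tau)=2\pi\int p_{v,\tau}(u)^2\binom1u\binom1u^{\!\top}du .$$
Here $\bar\beta$ is $\beta$ with $y$ clipped to $[-\eta^{-2},\eta^{-2}]$. These densities satisfy $p_{-v,\tau}=p_{v,\tau}$. They are supported in $[-U,U]$ for some $1\le U\lesssim1$, and they are Lipschitz in $u$ and $v$ with constant $\lesssim1$. Both $2\pi\int p^2$ and $2\pi\int u^2p^2$ are at most $1+C\eta$. Hence (6) gives, uniformly in $v$,
$$\tfrac12\operatorname{tr}(H\Sigma)\le(1+C\eta)\,\partial_\tau f+o(1). \tag{13}$$
The clipping matters only for $|y|>\eta^{-2}$, where its contribution is $\lesssim y^2e^{-c\eta^2y^2}$ and hence $o(1)$.

*Step 2: the response to one unit of noise.* Let $W\in\{L,L^3\}$, and let $K$ be the even integer closest to $g/(20UW)$. Put
$$\epsilon_k=(-1)^k\min\{1,(2-|k|/K)^+\}\cdot\begin{cases}\nu&\text{if }k\ge0,\\ \nu-1&\text{if }k<0.\end{cases}$$
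Let $\hat k=k$ for $k\ne0$, and $\hat k=1$ for $k=0$. Suppose we are given smooth densities $q_k$ supported in $[-U,U]$, with $|q_k|,|q_k'|\lesssim1$ and $|q_k-q_{k-1}|\lesssim1/|\hat k|$. Let $F_k$ be the distribution function of $\hat kW$ times a variable with density $q_k$.

Write $t-s=kg+\theta$ with $-g/2\le\theta<g/2$, and call $k$ the *lag*. One unit of noise at $s$ contributes
$$\epsilon_k\big(F_k(\theta)-F_k(\theta-1)\big) \tag{14}$$
to $z_t$. Its contribution to $J_t$ is found by summing (4) from $-\infty$. The numbers $\epsilon_k+\epsilon_{k-1}$ vanish except for the value $1$ at $k=0$ and two runs of $K$ alternating terms of size $O(1/K)$, each with sum zero. For $k\ne0$, the contribution to $J_t$ is therefore
$$\epsilon_k\big(F_{k-1}(\theta)-F_k(\theta)\big)+O(1/K)\,1_{\{K\le|k|\le2K\}}. \tag{15}$$
For $k=0$ it is $1_{\{\theta\ge0\}}-\epsilon_0F_0(\theta)-\epsilon_{-1}F_{-1}(\theta)$.

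The contributions to $z_t$, $J_t$ and $z_t+z_{t-g}$ are thus $\lesssim1/(W|\hat k|)$, $1/|\hat k|$ and $1/(W\hat k^2)$, respectively. They vanish unless $|k|\le2K$ and $|\theta|\lesssim W|\hat k|$. Their sums of squares are
$$\lesssim L/W,\qquad\lesssim WL,\qquad\lesssim1/W. \tag{16}$$

Fix a smooth density $q^\circ$ supported in $[0,1]$. Taking $W=L^3$ and all $q_k=q^\circ$ gives a linear *reference plan* $(z^\circ,J^\circ)$. By (16), on an overwhelming event $|z_t^\circ|\le\delta$ and $|J_t^\circ|\le L^3$ for all $t$.

*Step 3: the adaptive plan.* Now take $W=L$. Put $h=\nu\sigma^2\ln\Lambda/(2\pi L)$ and $\tau_j=\delta+(1+\delta)(j-1)h$. A lag has *level* $j\in\{1,\dots,N-1\}$ if $2r_j<|k|<r_{j+1}/8$. Starting from $M_N\equiv0$, define for decreasing $j$
$$\pi_{j,s}=p_{M_{j+1}(s),\tau_j},\qquad M_j(t)=M_{j+1}(t)+\sum_{s:\ k\text{ has level }j}\frac{\epsilon_k\,\pi_{j,s}(u)}{L|k|}\binom1u\xi_s, \tag{17}$$
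where $t-s=kg+\theta$ and $u=\theta/(Lk)$.

Let $\chi_j(k)$ equal $1$ for $2r_j\le|k|\le r_{j+1}/8$, vanish for $|k|\le r_j$ and $|k|\ge r_{j+1}/4$, and be linear in between. We define $(z,J)$ by responding to $\xi_s$ with the densities
$$q_k=q^\circ+\sum_j\chi_j(k)(\pi_{j,s}-q^\circ).$$
For $\nu=1$, this plan and the reference plan are causal.

By downward induction, $M_j(t)$ depends only on noise at distance at least $2r_jg$ from $t$. Consequently:

(∗) If $|s-t|\le r_{j+1}g/2$, then $\pi_{j,s}$ depends only on noise at distance more than $r_{j+1}g$ from $t$.

All the sums below are therefore martingales when the noise is ordered by decreasing distance from $t$. In particular, (16) bounds the weights of $z_t$, $J_t$ and $z_t+z_{t-g}$.

At a lag that has a level, Taylor expansion of (14) and (15) shows that the coefficient of $\xi_s$ in $(z_t,J_t/L)$ differs from that in (17) by $\lesssim1/(Lk^2)$. Any other lag contributes $\lesssim1/(L|\hat k|)$ to the weight. The sum of $1/|\hat k|$ over these other lags is $O(N+\ln\Lambda)$. Thus
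$$(z_t,J_t/L)-M_1(t)\ \text{ has weight }\lesssim L^{-1/4}. \tag{18}$$

*Step 4: the shapes are locally almost constant.* Let $s$ have a non-zero coefficient in (17), and write $t-s=k_0g+\theta_0$. Then $|k_0|<r_{j+1}/8$ and $|\theta_0|\lesssim L|k_0|$. Consider
$$M_{j+1}(t)-(-1)^{k_0}M_{j+1}(s).$$
A noise variable with lag $k$ from $s$ has lag $k+k_0$ from $t$. If both lags have level $i>j$, its coefficient in this difference is $\lesssim|k_0|/(Lk^2)$. There are $O(|k_0|)$ values of $k$ for which exactly one of the two lags has level $i$. So level $i$ contributes $\lesssim|k_0|/(Lr_i)$ to the weight, and the total weight is $\lesssim1/L$. Since $p_{-v,\tau}=p_{v,\tau}$, it follows that
$$\|\pi_{j,s}-\pi_{j,t}\|_\infty\lesssim L^{-1/4}$$
outside a rare event.

Condition on the noise at distance more than $r_{j+1}g$ from $t$. By (∗), the sum in (17) has fixed coefficient vectors $c_s$. Its covariance is at most $C_j=\sigma^2\sum_sc_sc_s^\top$. If every $\pi_{j,s}$ is replaced by $\pi_{j,t}$, the sum over $\theta$ is a Riemann sum for the integral defining $\Sigma$. Also, the sum of $\epsilon_k^2/|k|$ over level $j$ is $\nu\ln\Lambda+O(1)$, because $\nu^2+(1-\nu)^2=\nu$. Therefore
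$$C_j=h\,\Sigma(M_{j+1}(t),\tau_j)+E_j, \tag{19}$$
where $\|E_j\|\lesssim h$ always and $\|E_j\|\lesssim hL^{-1/4}$ outside a rare event. For the latter bound, apply Markov's inequality to the total contribution of those $s$ whose rare event occurs.

*Step 5: cost and range.* Expand $f$ to second order. The expected remainder is $\lesssim h^{3/2}$, which is $o(h)$. By (13), (19) and the convexity of $f$ in $\tau$,
$$\mathbb Ef(M_j(t),\tau_j)\le\mathbb Ef(M_{j+1}(t),\tau_{j+1})+o(h).$$
Since $f\ge|y|$, equations (7) and (18) give
$$\mathbb E|J_t|/L\le f(0,0,\tau_N)+o(1)\le\kappa\nu\sigma^2/a+O(\delta). \tag{20}$$

Let $Z_j$ be the first coordinate of $M_j(t)$. If $|Z_{j+1}|\ge a'+\eta$, then $\lambda\ge\delta/\eta^2$, so $(C_j)_{11}\le3h\eta^2/\delta$ outside a rare event. The sum of all increments $Z_j-Z_{j+1}$ for which this last inequality holds has weight $O(\eta^2)$. Outside a rare event, its partial sums are at most $\delta/4$ in absolute value, and so is every single increment $Z_j-Z_{j+1}$. Considering the last step of the recursion at which $|Z_j|\le a'+\eta$, we obtain $|Z_1|\le a'+\delta$.

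Call $t$ *exceptional* if $|z_t|>a-4\delta$ or $|z_t+z_{t-g}|>\delta/4$. By the bound on $Z_1$, (18) and (16), this is a rare event. Only $O(n)$ steps can be exceptional.

*Step 6: removing the exceptions.* Let $\mathcal G$ be the overwhelming event on which $|z^\circ|\le\delta$, $|z|\le L$ and $|J^\circ|,|J|\le L^3$ at all steps. Put $\Psi_t=\sum_{s\le t}(z_s-z^\circ_s)$, so that $(1+T)\Psi=J^\circ-J$. Starting from zero in the distant past, let $\Psi'_t$ be the point closest to $\Psi_t$ within distance $a-2\delta$ of $\Psi'_{t-1}$. The final plan is
$$z'=z^\circ+\Delta\Psi',\qquad J'=J^\circ-(1+T)\Psi'.$$
On $\mathcal G$ we have $|z'|\le a-\delta$. The map $(\Psi'_{t-1},\Psi_t)\mapsto\Psi'_t$ is odd and $1$-Lipschitz in the maximum norm. By induction, $|(1+T)\Psi'|\le\max|(1+T)\Psi|\le2L^3$, and so $|J'|\le3L^3$.

At an exceptional step, $|\Psi-\Psi'|$ grows by at most $L$. At any other step, it decreases by at least $\delta$ or becomes zero. Hence the expected number of steps on $\mathcal G$ that are exceptional or have $J'_t\ne J_t$ is $O(nL^{-10})$. Thus (20) carries over to $\operatorname{Av}|J'|$.

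If no such step lies within distance $L^4$ of $t$, then (5) holds for $J'$. Otherwise $\operatorname{osc}_t(J')\le6L^3$. This gives $\operatorname{Av}\operatorname{osc}(J')=O(1)$. □

A slowly rotating phase transfers this plan to any other simple zero.

**Corollary 8.** *Let $|\omega|=1$, $\omega\ne1$ and $\varepsilon>0$. There is a causal $\varepsilon$-bounded plan for $1-\omega w$ with $\operatorname{Av}|J|=O(L)$.*

**Proof.** Write $-\omega=e^{\mathrm i\phi}$. Apply Theorem 7, with $\nu=1$ and small $a$, to the real and imaginary parts of $e^{-\mathrm i\phi t/g}\xi_t$. Combine the two plans and multiply by $e^{\mathrm i\phi t/g}$. The result satisfies
$$(1-\omega T)z+\Delta J=\xi+y,\qquad y_t=(e^{\mathrm i\phi/g}-1)J_{t-1}.$$
To restore (4), subtract $y_t/(1-\omega)$ from $z_t$ and add $\frac{\omega}{1-\omega}\sum_{t-g<s\le t}y_s$ to $J_t$. The bounds follow from $|y_t|\le C|J_{t-1}|/g$. □

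## 6. Multiple zeros

At a multiple zero, the response to a delivery grows polynomially with the lag. We damp each resonant frequency separately, and we damp faster whenever the admissions threaten to leave their range.

**Theorem 9.** *Let $|\omega|=1$, $\omega\ne1$, $m\ge2$ and $\varepsilon>0$. There is a causal $\varepsilon$-bounded plan for $(1-\omega w)^m$ with $\operatorname{Av}|J|=O(g^{(m-1)/(2m-1)})$.*

**Proof.** *Step 1: a family of responses.* Write $\omega=e^{\mathrm i\phi}$ with $0<|\phi|\le\pi$. Let $j$ run over the $g$ integers for which $\phi_j=(\phi+2\pi j)/g$ lies in $(-\pi,\pi]$, and put $\bar\jmath=1+|j|$. Then $|1-e^{\mathrm i\phi_j}|\ge c\bar\jmath/g$. The sum $\frac1g\sum_je^{\mathrm i\phi_jt}$ equals $\omega^{t/g}$ if $g$ divides $t$, and zero otherwise.

Let $\Pi(u)=\binom{u+m-1}{m-1}$. Let $\zeta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a parameter $K\ge g^c$, put $K_j=\max(m,K\bar\jmath^{-9/10})$. We let a unit of noise at step $0$ contribute
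$$\frac1g\sum_je^{\mathrm i\phi_jt}\,\Pi(t/g)\,\zeta\Big(\frac{t}{gK_j}\Big) \tag{21}$$
to $z_t$ for $t\ge0$. Without the cutoffs, this is the exact inverse of $(1-\omega T)^m$. With them, applying $(1-\omega T)^m$ gives the unit impulse plus
$$\frac1g\sum_je^{\mathrm i\phi_jt}e_j(t/g).$$
Here $e_j$ is the $m$-th backward difference of $\Pi(u)\zeta(u/K_j)$. It is supported in $[K_j,3K_j]$ and satisfies $|e_j^{(r)}|\le C_rK_j^{-1-r}$ for all $r\ge0$.

The response of $J$ is minus the partial sum of this error. By two summations by parts, the $j$-th term of the response is
$$c_je^{\mathrm i\phi_jt}e_j(t/g)+O(\bar\jmath^{-2}K_j^{-2}),\qquad|c_j|\le C/\bar\jmath,$$
for $0\le t\le3gK_j$. For larger $t$, repeated summation by parts bounds it by $C_r(\bar\jmath K_j)^{-r}\le C_rK^{-r}$ for every $r$. This is negligible over a polynomial horizon.

The $\ell^2$-norms of the $O$-terms add up to $O(\sqrt{g/K})$. Two further summations by parts bound the inner product of the main terms $j$ and $j'$ by
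$$\frac{Cg\,|c_jc_{j'}|}{\sqrt{K_jK_{j'}}\,(1+\operatorname{dist}(j,j'))^2},$$
where the distance is taken modulo $g$. Hence the squares of the response of $J$ over $t\le2n$ sum to at most
$$Cg/K+Cg\sum_j\bar\jmath^{-2}K_j^{-1}\le Cg/K. \tag{22}$$

*Step 2: the size of $z$.* Replacing every $K_j$ in (21) by $m$ gives a fixed polynomial in $T$, independent of $K$. The remainder of (21), which we call the *smooth part*, is $\frac1g\sum_je^{\mathrm i\phi_jt}G_j(t/g)$, summed over the $j$ with $K_j>m$. The function $G_j$ is supported in $[m,2K_j]$, with $|G_j|\le CK_j^{m-1}$ and $|G_j'|\le CK_j^{m-2}$.

Let $\bar K\ge K$, and consider the noise in an interval of at most $g\bar K$ steps. The $j$-th term of the smooth part it generates has absolute value $|Y_j(t/g)|$, where
$$Y_j(u)=\frac1g\sum_se^{-\mathrm i\phi_js}G_j(u-s/g)\,\xi_s .$$
This function is supported in an interval of length $3\bar K$. The weights of $Y_j(u)$ and $Y_j'(u)$ are $CK_j^{2m-1}/g$ and $CK_j^{2m-3}/g$. From $\sup|Y_j|^4\le4\int|Y_j|^3|Y_j'|$ and Hölder's inequality, we get
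$$\mathbb E\sup|Y_j|\le C\bar K^{1/4}K_j^{m-3/4}/\sqrt g.$$
Since $\frac9{10}(m-\frac34)>1$, we can sum over $j$. The expected maximum of the smooth part over all $t$ is at most
$$C\bar K^{1/4}K^{m-3/4}/\sqrt g. \tag{23}$$

*Step 3: switching between responses.* Let $\bar K=\lfloor c_1g^{1/(2m-1)}\rfloor$ with $c_1>0$ small. Divide time into epochs of $g\bar K$ steps. Each epoch starts in stage $0$. In stage $i$, we respond to new noise with $K=2^{-i}\bar K$. The stage ends as soon as the smooth part generated by its own noise exceeds $2^{-i}\varepsilon/24$ in absolute value at some step, present or future. This rule uses only noise already seen. The last stage, $i=\lfloor\frac12\log_2\bar K\rfloor$, continues to the end of the epoch.

The maximum of the smooth part is a submartingale as noise is added. By (23) and Doob's inequality, stage $i$ ends within the epoch with conditional probability at most $\frac14\,2^{-i/4}$, if $c_1$ is small enough. Thus stage $i$ is reached with probability at most $4^{-i}$, and the last stage with probability $e^{-cL^2}$.

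A single noise variable changes the smooth part by at most $CK^{m+1/9}/g=o(2^{-i})$. Each step is affected by at most three epochs. On an overwhelming event, the total smooth part is therefore at most $3\sum_i2\cdot2^{-i}\varepsilon/24=\varepsilon/2$.

The stage used for $\xi_s$ is determined before step $s$. By (22), $J_t$ has weight $O(g)$, and
$$\mathbb E|J_t|^2\le C\sum_i4^{-i}\,2^ig/\bar K=O(g/\bar K).$$
Finally, Lemma 5 replaces the fixed polynomial part of $z$ by a term bounded by $\varepsilon/2$, at constant cost. □

## 7. Combining the bounds

**Proof of Theorem 2.** The lower bounds are given by Theorem 6. For the upper bounds, apply Lemma 4 to the plan of Theorem 7 with $a=\alpha$. Let $g\to\infty$ and then $\delta\to0$. In each regime, the optimal cost is $(\kappa\nu\sigma^2/\alpha+o(1))L$. □

**Proof of Theorem 1.** The lower bounds on $S_{\rm cl}$ follow from Lemma 3(i) and Theorem 6. For the upper bounds, expand
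$$\frac1{P(w)}=\sum_{\omega,r}\frac{c_{\omega,r}}{(1-\omega w)^r}$$
in partial fractions. Since $P(1)=d$, no $\omega$ equals $1$.

For each term, take an $\varepsilon$-bounded plan $(z^{\omega,r},J^{\omega,r})$ for $(1-\omega w)^r$. If $|\omega|=1$, use Corollary 8 or Theorem 9. If $|\omega|\ne1$, then $(1-\omega w)^{-r}$ has an absolutely summable Laurent series on the unit circle, and Lemma 5 gives a plan with $\operatorname{Av}|J|=O(1)$. With the polynomials $P_{\omega,r}=P/(1-\omega w)^r$, the pair
$$z=\operatorname{Re}\sum_{\omega,r} c_{\omega,r}\,z^{\omega,r},\qquad J=\operatorname{Re}\sum_{\omega,r} c_{\omega,r}\,P_{\omega,r}(T)J^{\omega,r}$$
is a plan for $P$. For small $\varepsilon$, Lemma 4 gives the claimed bounds on $S_{\rm cl}$.

If $P$ is a product of cyclotomic polynomials, all $\omega$ lie on the unit circle and this plan is causal. The same bounds then hold for $S_{\rm an}$. They hold for $S_{\rm on}$ when $\alpha>0$, that is, when $\ell>(1-1/d)\mu$.

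Now let $P$ be any other scheme polynomial. By Kronecker's theorem [8], a monic integer polynomial with all its zeros on the unit circle is a product of cyclotomic polynomials. So $P$ has a zero off the circle. The absolute values of its zeros have product $P(0)=1$, so one zero lies inside the circle. Lemma 3(ii) gives $S_{\rm on}\ge S_{\rm an}=\Omega(\sqrt g)$.

For the matching upper bound, take the causal plan
$$z_t=\frac{\xi_t}d,\qquad J_t=\frac1d\sum_{i=1}^d\ \sum_{t-a_ig<s\le t}\xi_s .$$
Here $J_t$ has weight $O(g)$, and Lemmas 5 and 4 give a policy of cost $O(\sqrt g)$. □

## 8. Conclusion

For independent, identically distributed, bounded deliveries and long fixed gaps, the stock that a vaccination scheme requires can be read off from the zeros of its polynomial. Zeros on the unit circle force even a clairvoyant provider to store vaccine. Zeros inside the circle are costly only when the future is unknown. With a large enough guaranteed delivery, equally spaced doses need only a logarithmic stock online. For two doses and $2\ell>\mu$, the ratio between the online and clairvoyant optima tends to $2\mu/(2\ell-\mu)$.

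We have not determined the online order in the boundary case $\ell=(1-1/d)\mu$, or the leading constants for three or more doses. Our results are asymptotic and give no numerical guarantee for gaps of a few time steps. It would also be useful to treat correlated delays and the storage and speed bounds of [11].
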